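\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Et}{\mathscr{E}}
\newcommand{\LL}{\mathsf{L}}
\DeclareMathOperator{\var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{assumption}{Assumption A}
\newtheorem{remark}{Remark}

\begin{document}

\title[More data, longer plateaus]{More data, longer plateaus: sharp iteration lower bounds for gradient descent on finite-width neural networks}
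\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{data reuse, gradient descent, information exponent, lower bound, neural networks}

\begin{abstract}
Han and Imaizumi showed that, for a fixed number of iterations and a large ratio $\phi$ of sample size to dimension, gradient descent on a finite-width multi-layer network follows gradient descent on the population risk. We determine how long this approximation lasts for Gaussian single-index data in dimension $n$ with information exponent $k\ge3$. It ends when the network starts to learn, and this happens later when there are more data.

First, any network whose weights stay bounded and well conditioned needs at least a constant times $\min\{\phi^{(k-2)/(2k-3)},n^{(k-2)/2}\}$ iterations to align with the signal. Second, this bound is attained. On a stable plateau, the leading constant is the blow-up time of an explicit differential equation. Third, for centered responses and a small initial output layer, the plateau lasts at least $(c-o(1))\,\phi\log\phi$ iterations, at any fixed depth and width, with an explicit constant $c$. This too is attained, for example by two-layer softplus networks of any width at least two. The results allow $\phi$ to diverge arbitrarily slowly. In that case the network leaves the plateau while the population trajectory remains on it, so the limits of large $\phi$ and long training do not commute.
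\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
Let $(X_i,Y_i)\in\R^n\times\R$, $i\in[m]$, be independent samples from the single-index model
\[
Y_i=\varphi_*(\ip{X_i}{\mu})+\xi_i,\qquad \nm\mu=1,
\]
and put $\phi=m/n$. We fit a network of width $q$ and depth $L\geq 2$,
\[
f_\theta(x)=\ip{a}{H(W^\top x,v)},\qquad H(u,v)=\sigma\big(W_{L-1}^\top\cdots\sigma(W_2^\top\sigma(u))\big).
\]
Its parameter $\theta=(W,v,a)$ consists of the first layer $W\in\R^{n\times q}$, the middle layers $v=(W_2,\dots,W_{L-1})$ and the output layer $a\in\R^q$. All layers are trained by
\begin{equation}\label{gd}
\theta_{t+1}=\theta_t-\eta\nabla\LL(\theta_t),\qquad \LL(\theta)=\frac1{2m}\sum_{i\in[m]}\big(Y_i-f_\theta(X_i)\big)^2 .
\end{equation}
Let $\bar\LL=\E\LL$ be the population risk and $\Et_t=2\bar\LL(\theta_t)$ the test error. Let $\bar\theta_t$ denote gradient descent on $\bar\LL$ from the same initial point.

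Han and Imaizumi \cite{HI} proved a state evolution for \eqref{gd} with $t,q,L$ fixed. They deduced that $\theta_t-\bar\theta_t\to0$ for each fixed $t$, when $n\to\infty$ and then $\phi\to\infty$ \cite[Theorem 3.4]{HI}. After their Theorem 5.4, they propose to study learning from $O(n)$ samples through the behavior of this deterministic limit as $t\to\infty$.

\medskip
\noindent\textbf{Question.} \emph{For how many iterations does $\theta_t$ follow $\bar\theta_t$? Does $\bar\theta_t$ determine whether and when the network learns?}

\subsection{A lower bound and two sharp laws}
Suppose that $\varphi_*$ has information exponent $k\ge3$ and that the initialization carries no information on $\mu$. For a small fixed $\kappa>0$, put
\[
T_\kappa=\min\{t:\nm{W_t^\top\mu}\ge\kappa\},\qquad \gamma=\frac{k-2}{2k-3}.
\]
We prove the following.
\begin{enumerate}
\item[(R1)] (\emph{All networks}, Theorem \ref{thm:lower}). If the weights stay bounded and the first layer stays well conditioned, then
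\[
T_\kappa\gtrsim\min\{\phi^{\gamma},\,n^{(k-2)/2}\}.
\]
This holds for all bounded learning rates and every rule for training the deeper layers.
\item[(R2)] (\emph{Stable plateaus}, Theorem \ref{thm:stable}). The bound is attained over the whole range of $\phi$. For $\phi\ll n^{k-3/2}$ we have $\eta T_\kappa\sim\tau_*\phi^\gamma$, where $\tau_*$ is the blow-up time of a $q$-dimensional differential equation.
\item[(R3)] (\emph{Centered responses}, Theorem \ref{thm:centered}). If $\E Y=0$ and the output layer starts small, the plateau is much longer. For two-layer networks of width $q\ge2$, under explicit nondegeneracy conditions and with $Z\sim\mathcal N(0,1)$,
\begin{equation}\label{intro:law}
T_\kappa\sim\frac{k-2}{2k-3}\cdot\frac{\var\sigma(Z)}{\eta\,\E Y^2\,\E\sigma'(Z)^2}\cdot\phi\log\phi .
\end{equation}
The first time at which the network beats the best constant predictor by a fixed margin obeys the same law.
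\end{enumerate}
The target $\kappa$ does not shrink with the sample size. Thus discarding samples reduces the number of iterations needed to reach a given small improvement. By \eqref{intro:law}, so does adding noise to the responses.

\subsection{An implication: The range of the large sample theory}
Consider (R2) with $\phi\ll n^{k-3/2}$, or (R3). There the approximation $\theta_t\approx\bar\theta_t$ holds up to time $(1-o(1))T_\kappa$ and fails at time $T_\kappa$. This is the exact extent to which \cite[Theorem 3.4]{HI} can be prolonged in these settings. At time $T_\kappa$ the population iterate still has vanishing alignment with $\mu$. The deterministic limit therefore misses the mechanism by which these networks start to learn from $O(n)$ samples.

\subsection{Proof techniques}
The exponent $\gamma$ can be guessed as follows. After $t$ steps, each pre-activation has moved by about $t/\phi$ times its own residual. The gradient then correlates the features with $Y^2$ as well as with $Y$, and the alignment $b=W^\top\mu$ obeys
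\[
\dot b\approx t/\phi+b^{k-1}.
\]
The two terms balance at $t=\phi^\gamma$. For centered responses the output layer collapses, and $t$ must be replaced by the clock $s_t=\eta\sum_{r<t}\nm{a_r}$. The output layer regrows only by fitting the sample, at the rate $\dot s\approx s/\phi$. So the clock needs order $\phi\log\phi$ steps to reach $\phi^\gamma$.

There are two obstacles to a proof. The drift $t/\phi$ is far below the error $\phi^{-1/2}$ of uniform convergence, and the horizon is too long for a direct Gr\"onwall bound. We handle the first by a uniform expansion of the empirical gradient around the span of $\mu$ and $W_0$. We handle the second by following the column space of $W_t$ in graph coordinates, in which the order-one part of the population gradient cancels exactly. An invariant region then carries the iterates from the blow-up of the limiting equation to a fixed level of alignment.

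\subsection{Further related literature}
\subsubsection{Data reuse}
The information exponent, and the time scale $n^{(k-2)/2}$ of the population dynamics, come from \cite{BGJ}. The observation that reusing samples implicitly transforms the responses is due to Dandi et al.\ \cite{DTA}. They show that two steps at fixed $\phi$ can create an alignment that does not vanish with $n$. For smooth networks, the alignment after any fixed number of steps does vanish as $\phi\to\infty$. The works \cite{LOSW,ADK} use the same mechanism in modified stochastic gradient methods. Full-batch gradient descent with a truncated quadratic link, where $k=2$, is analyzed in \cite{KJW}. Hessian thresholds for learning symmetric directions are derived in \cite{MW}. Our contribution is the lower bound on the number of iterations and the sharp laws that attain it. We are not aware of earlier results of this kind.

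\subsubsection{Long-time dynamics}
The mean-field theorems of \cite{CCM,HI} concern bounded horizons. For single-index fits with $\phi$ above a power of $\log n$, \cite{Han} compares gradient descent with its population version for logarithmically many steps, and for longer under conditions on the deterministic trajectory. Time scales for overfitting in wide networks are studied by dynamical mean-field methods in \cite{MU}. Our expansion refines the uniform convergence of gradients and Hessians in \cite{MBM}; localization near a degenerate point was used for the EM algorithm in \cite{DHK}. Blow-up times of homogeneous gradient flows also appear in the study of plateaus from small initialization; see, e.g., \cite{Kum}.

\subsection{Organization}
Section \ref{sec:prelim} gives the assumptions and the limiting equation, and Section \ref{sec:main} states the results. Sections \ref{sec:tools} and \ref{sec:iter} contain the estimates. The proofs are completed in Section \ref{sec:proofs}. Notation is collected in Appendix \ref{sec:notation}.

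\section{Preliminaries: The plateau equation}\label{sec:prelim}

Let $(x,Y)$ be a generic sample. Put $Z=\ip x\mu$ and $c_j=\E[Y\He_j(Z)]$, where $\He_j$ is the monic Hermite polynomial of degree $j$.

\begin{assumption}
The quantities $q,L,\sigma,\varphi_*,v_0$, the noise law and a constant $\Lambda\geq1$ are fixed.
\begin{enumerate}
\item[(A1)] $n\to\infty$ and $\phi\to\infty$.
\item[(A2)] $X_i\sim\mathcal N(0,I_n)$. The noise is centered, sub-gaussian and independent of the features.
\item[(A3)] $\sigma$ is smooth, and each of its derivatives of order at least one is bounded.
\item[(A4)] $\varphi_*$ has polynomial growth, and $c_1=\dots=c_{k-1}=0\ne c_k$ for some $k\ge3$.
\item[(A5)] $W_0$ is deterministic, $W_0^\top W_0\to I_q$, and $\nm{W_0^\top\mu}\le\Lambda n^{-1/2}$.
\end{enumerate}
\end{assumption}

By conditioning, (A5) covers independent $\mathcal N(0,1/n)$ entries, up to a probability that vanishes as $\Lambda\to\infty$. Throughout,
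\[
b_t=W_t^\top\mu,\qquad \eps=\phi^{-1/(2k-3)}\vee n^{-1/2},\qquad\text{so that}\quad \eps^{2-k}=\phi^\gamma\wedge n^{(k-2)/2}.
\]

\begin{definition}
For a smooth $F:\R^q\to\R$ and $U\sim\mathcal N(0,G)$, let
\[
P_{F,G}(b)=\frac{c_k}{k!}\,\E\big[(b\cdot\nabla)^kF(U)\big],\qquad d_{F,G}=\E[ZY^2]\;\E\big[\nabla^2F(U)\nabla F(U)\big].
\]
The \emph{plateau equation} for $(F,G)$ with parameter $\chi\in[0,1]$ is
\begin{equation}\label{ode}
\beta'(\tau)=\chi\,\tau\,d_{F,G}+\nabla P_{F,G}(\beta(\tau)),\qquad\beta(\tau)\in\R^q .
\end{equation}
Its maximal existence time is denoted by $\tau_*\in(0,\infty]$.
\end{definition}

The homogeneous polynomial $P_{F,G}$ is the leading signal term of the population risk. The term $\chi\tau d_{F,G}$ comes from data reuse.

\section{Main results: The length of the plateau}\label{sec:main}

\subsection{A lower bound for all networks}

\begin{theorem}\label{thm:lower}
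Suppose Assumption A holds. Let $W_{t+1}=W_t-\eta_t\nabla_W\LL(\theta_t)$, where the rates $\eta_t\in[0,\Lambda]$ and the deeper layers $(v_t,a_t)$ may be arbitrary functions of the data. For every $R\geq1$ there are $c,C>0$ such that the following holds with probability tending to one. For every $t$ with
\[
\max_{r\le t}\nm{\theta_r}\le R,\qquad\min_{r\le t}s_{\min}(W_r)\ge 1/R,\qquad\sum_{r<t}\eta_r\le c\,\big(\phi^\gamma\wedge n^{(k-2)/2}\big),
\]
we have $\nm{b_t}\le C\eps$ and $\Et_t\ge\var Y-C\eps^k$.
\end{theorem}

No convergence or stability of the iterates is required. In the remaining results the algorithm is \eqref{gd} with a fixed $\eta>0$, and boundedness and conditioning are proved along the way.

\subsection{Stable plateaus}
Fix $a_0$. When $W^\top\mu=0$, the population risk depends only on $\vartheta=(G,v,a)$, where $G=W^\top W$. It equals
\[
\LL_0(\vartheta)=\tfrac12\var Y+\tfrac12\E\big(\ip a{H(U,v)}-c_0\big)^2,\qquad U\sim\mathcal N(0,G).
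\]
Put $M_0=2\nabla_G\LL_0$. A gradient step on $(A,v,a)\mapsto\LL_0(A^\top A,v,a)$, with $A\in\R^{q\times q}$, sends $A$ to $A(I-\eta M_0)$. It acts on $\vartheta$ by
\[
\mathcal T(\vartheta)=\big((I-\eta M_0)G(I-\eta M_0),\ v-\eta\nabla_v\LL_0,\ a-\eta\nabla_a\LL_0\big).
\]

\begin{definition}
The \emph{null trajectory} is this gradient descent started at $(I_q,v_0,a_0)$. It has a \emph{stable plateau} if it converges to some $(A_*,v_*,a_*)$ with $A_*$ invertible and $a_*\ne0$, and the Jacobian of $\mathcal T$ at $\vartheta_*=(A_*^\top A_*,v_*,a_*)$ has spectral radius below one.
\end{definition}

\begin{theorem}\label{thm:stable}
Suppose Assumption A holds and the null trajectory has a stable plateau. Suppose $\phi^{-1}\eps^{3-2k}\to\chi$ and $b_0/\eps\to\beta_0$. Let $\beta$ solve \eqref{ode} for $F=\ip{a_*}{H(\cdot,v_*)}$ and $G=A_*^\top A_*$, with $\beta(0)=A_*^\top\beta_0$. The following limits hold in probability.
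\begin{enumerate}
\item With $t=\lfloor\tau\eps^{2-k}/\eta\rfloor$, we have $b_t/\eps\to\beta(\tau)$ and $\Et_t\to2\LL_0(\vartheta_*)$, locally uniformly in $\tau\in(0,\tau_*)$.
\item If $\tau_*<\infty$, there are $\kappa_0,c>0$ such that for each $\kappa\in(0,\kappa_0]$,
\[
\eta\,\eps^{k-2}\,T_\kappa\to\tau_*,\qquad \Et_{T_\kappa}\le2\LL_0(\vartheta_*)-c\kappa^k+o(1).
\]
\item If $\phi=o(n^{k-3/2})$, then $(\chi,\beta_0)=(1,0)$ and $\max_{\eta t\le\tau\phi^\gamma}\nm{\theta_t-\bar\theta_t}\to0$ for each $\tau<\tau_*$. If also $\tau_*<\infty$, then $\nm{\theta_{T_\kappa}-\bar\theta_{T_\kappa}}\ge\kappa-o(1)$ for $\kappa\le\kappa_0$.
\end{enumerate}
\end{theorem}

The next example shows that Theorem \ref{thm:lower} is sharp for every $k$ and every growth rate of $\phi$.

\begin{proposition}\label{prop:example}
Fix $k\ge3$. Let $q=1$, $L=2$, $\sigma(u)=(u-\varsigma)^2e^{-(u-\varsigma)^2}$ and $\varphi_*=1\pm(\He_k+\He_{k+1})$. There are $\eta,\varsigma,a_0>0$ and a choice of sign for which the plateau is stable, and $\tau_*<\infty$ whenever $\beta_0\ge0$ and $(\chi,\beta_0)\ne(0,0)$.
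\end{proposition}

For $q=1$, $k=3$ and $(\chi,\beta_0)=(1,0)$, equation \eqref{ode} is the Riccati equation $\beta'=d\tau+3p\beta^2$, where $P_{F,G}(b)=pb^3$. If $pd>0$, then $(3pd)^{1/3}\tau_*\approx1.986$ is the first zero of the solution of $y''+\tau y=0$ with $y(0)=1$ and $y'(0)=0$.

\subsection{Centered responses}
With $U\sim\mathcal N(0,I_q)$ and $H=H(U,v_0)$, define the $q\times q$ matrices
\[
K=\E[HH^\top],\qquad J_{ij}=\E Y^2\cdot\E\ip{\nabla_uH_i}{\nabla_uH_j}.
\]
When $K$ is invertible and $J\neq0$, let $\lambda>0$ be the largest eigenvalue of $K^{-1}J$ and $\mathcal V$ its eigenspace. Put
\[
T_*=\frac{\gamma}{\eta\lambda}\,\phi\log\phi,\qquad T_\kappa^{\rm test}=\min\{t:\Et_t\le\var Y-\kappa\}.
\]

\begin{theorem}\label{thm:centered}
Suppose Assumption A holds, $\E Y=0$, $J\ne0$, $0\prec\eta K\prec2I_q$, and $\phi\le n^{1-c}$ for some fixed $c>0$. Let $a_0=\alpha\mathsf a$, where $\mathsf a\neq0$ is fixed, $\alpha\downarrow0$ and $\log(1/\alpha)=o(\log\phi)$. The following limits hold in probability.
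\begin{enumerate}
\item For each $\iota>0$, we have $\nm{\theta_t-\theta_0}\to0$ and $\Et_t\to\var Y$, uniformly in $t\le(1-\iota)T_*$. The population iterates satisfy $\nm{\bar\theta_t-\theta_0}\to0$ uniformly in $t\le T_*/\iota$.
\item Suppose that $\mathsf a$ is not orthogonal to $\mathcal V$. Suppose also that $\tau_*<\infty$ for every unit vector $e\in\mathcal V$, where \eqref{ode} is taken with $F=\ip e{H(\cdot,v_0)}$, $G=I_q$, $\chi=1$ and $\beta(0)=0$. Then there is $\kappa_0>0$ such that for each $\kappa\in(0,\kappa_0]$,
\[
T_\kappa/T_*\to1,\qquad T^{\rm test}_\kappa/T_*\to1 .
\]
\end{enumerate}
\end{theorem}

For two layers the hypotheses reduce to a few Gaussian integrals.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:centered}, let $L=2$ and $q\ge2$. Suppose that the entries of $\mathsf a$ are not all equal and that
\[
\E[ZY^2]\cdot\E\sigma(Z)\cdot\E\sigma^{(k)}(Z)\cdot\E[\sigma'(Z)\sigma''(Z)]\ne0 .
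\]
Then $T_\kappa$ and $T_\kappa^{\rm test}$ satisfy \eqref{intro:law} for all small $\kappa$. This applies to $\sigma(u)=\log(1+e^u)$ whenever $k$ is even and $\E[ZY^2]\ne0$, for instance when $\varphi_*=\He_4+\He_5$.
\end{corollary}

\begin{remark}
(\emph{Proportional regime and non-Gaussian features}). Since $\phi$ may diverge arbitrarily slowly, the results hold in the iterated limit $n\to\infty$, then $\phi\to\infty$. The horizons then do not depend on $n$.

Suppose that the features have independent, standardized, uniformly sub-gaussian entries, that $\varphi_*\in C^3$ has derivatives of polynomial growth, and that $n^{1/2}(\nm\mu_\infty+\nm{W_0}_\infty)=n^{o(1)}$. For fixed $t$ and $\phi$, \cite[Theorem 3.2]{HI}, applied to linear test functions, shows that $b_t$ is within $o_{\mathbb P}(1)$ of a quantity that does not depend on the law of the features. Comparing with the Gaussian times $T_{\kappa/2}$ and $T_{2\kappa}$, our asymptotics for $T_\kappa$ extend to all such features in the iterated limit. This is our only use of state evolution.
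\end{remark}

\begin{remark}
(\emph{Scope}). We describe the exit from the plateau and make no claim about the final test error. If $d_{F,G}=0$, as for even links or odd activations, the lower bounds still hold, but \eqref{ode} started at zero does not blow up.
\end{remark}

\section{Proof preliminaries}\label{sec:tools}

Fix $R\geq1$ and put $\delta=\phi^{-1/2}$. The symbol $\tO$ hides a constant times a power of $\log\phi$; no power of $\log n$ is hidden. Let $Q\in\R^{n\times q}$ be the orthonormal polar factor of $(I-\mu\mu^\top)W_0$, and let $\Pi=I-QQ^\top-\mu\mu^\top$. We decompose
\[
W=QA+\mu b^\top+N,\qquad A=Q^\top W,\quad b=W^\top\mu,\quad N=\Pi W .
\]
Then $A_0\to I_q$ and $N_0=0$. We write $G=W^\top W$, $\omega=(W,v)$ and $\omega^\circ=(W-N,v)$.

\subsection{The population gradient}

\begin{lemma}\label{lem:pop}
Let $g:\R^q\to\R$ be smooth, with all derivatives of polynomial growth, and let $U=W^\top x$. Uniformly in $\nm W\le R$,
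\begin{align*}
\E[Yg(U)]&=c_0\E g(U)+P_{g,G}(b)+O(\nm b^{k+1}),\\
\E[Yx\nabla g(U)^\top]&=W\,\E[Y\nabla^2g(U)]+\mu p^\top,\qquad p=\nabla P_{g,G}(b)+O(\nm b^k).
\end{align*}
\end{lemma}
\begin{proof}
Write $x=Z\mu+x'$ and $\bar g(z)=\E g(bz+W^\top x')$. Then $\bar g=\sum_j\bar g_j\He_j/j!$, where $\bar g_j=\E(b\cdot\nabla)^jg(U)$, and
\begin{equation}\label{herm}
\sum_{j\ge i}\frac{\bar g_j^2}{(j-i)!}=\E\bar g^{(i)}(Z)^2\le C_i\nm b^{2i}.
\end{equation}
Since $\E[Yg(U)]=\sum_jc_j\bar g_j/j!$, the first claim follows from Cauchy--Schwarz and \eqref{herm} with $i=k+1$.

Integration by parts in $x'$ gives the second identity with $p=\E[Y(Z\nabla g-\nabla^2g\,b)]$. As $z\He_j-\He_j'=\He_{j+1}$, the $l$-th coordinate of $p$ is $\sum_jc_{j+1}\overline{(\partial_lg)}_j/j!$. The terms with $j<k-1$ vanish, and the term $j=k-1$ is $\partial_lP_{g,G}(b)$. For $j\ge k$ we have $(j+1)/j!\le2/(j-k)!$. So Cauchy--Schwarz and \eqref{herm} with $i=k$ bound the rest by $C\nm b^k$.
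\end{proof}

Let $F=\ip a{H(\cdot,v)}$. Apply the lemma to $F$ and its derivatives, and integrate by parts in the term $F^2/2$ of the loss. For $\nm\theta\le R$ this gives
\begin{equation}\label{pop}
\begin{aligned}
\bar\LL&=\LL_0-P_{F,G}(b)+O(\nm b^{k+1}),& \nabla_W\bar\LL&=WM-\mu p^\top,\\
M&=M_0+O(\nm a\nm b^k),& p&=\nabla P_{F,G}(b)+O(\nm a\nm b^k),\\
\nabla_v\bar\LL&=\nabla_v\LL_0+O(\nm a\nm b^k),&\nabla_a\bar\LL&=\nabla_a\LL_0+O(\nm b^k).
\end{aligned}
\end{equation}

\subsection{The empirical fluctuations}
For a function $g(u,v,y,z)$, write $g_i=g(W^\top X_i,v,Y_i,Z_i)$, where $Z_i=\ip{X_i}\mu$. For scalar and $\R^q$-valued $g$ respectively, put
\[
\G_g(\omega)=\frac1m\sum_i(g_i-\E g_i),\qquad\Xi_g(\omega)=\frac1m\sum_i\Pi X_i\,g_i^\top\in\R^{n\times q}.
\]
The slice $\mathcal S=\{\omega:N=0,\nm\omega\le R\}$ is a ball of fixed dimension $D_0$ in the coordinates $(A,b,v)$. Let $[g]$ be the supremum over $\mathcal S$ of the $L^4$ norms of the derivatives of $g_1$ of order at most $D_0+1$ in these coordinates.

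\begin{lemma}\label{lem:slice}
For each $\omega\in\mathcal S$,
\begin{equation}\label{inner}
\E\big|\phi\ip{\Xi_g(\omega)}{\Xi_{g'}(\omega)}-\E\ip{g_1}{g_1'}\big|^2\le C[g]^2[g']^2/n .
\end{equation}
With probability tending to one, $|\G_g|\le[g]\,m^{-1/2}\log\phi$ on $\mathcal S$, and both the supremum norm and the Lipschitz constant of $\Xi_g$ on $\mathcal S$ are at most $C[g]\delta$.
\end{lemma}
\begin{proof}
On $\mathcal S$ the $g_i$ are functions of $(Q^\top X_i,Z_i,Y_i)$, which are independent of the $\Pi X_i$. Condition on these variables. In an orthonormal basis of the range of $\Pi$, the $n-q-1$ rows of $(\Xi_g,\Xi_{g'})$ are then i.i.d.\ centered Gaussian. Their covariance is $m^{-1}$ times the empirical second moment of $(g_i,g_i')$. Computing the conditional mean and variance gives \eqref{inner}, using only the $L^4$ norms of $g_1$ and $g'_1$.

Sobolev's inequality bounds the squared $C^1(\mathcal S)$ norm of a Hilbert-valued function by a constant times the sum of the squared $L^2(\mathcal S)$ norms of its derivatives of order at most $D_0+1$. For $\Xi_g$, apply \eqref{inner} to each derivative and integrate over $\mathcal S$. For $\G_g$, each derivative has variance at most $[g]^2/m$, and Markov's inequality applies.
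\end{proof}

Let $\mathcal F=\{H_iH_j,\ yH_j:i,j\in[q]\}$. Up to the term $y^2/2$, the loss is $\frac12\sum a_ia_jH_iH_j-\sum a_jyH_j$. By (A3), for $\nm v\le R$, each $\psi\in\mathcal F$ has derivatives of polynomial growth and satisfies
\begin{equation}\label{growth}
|\psi|+\nm{\nabla_v\psi}+\nm{\nabla_u\psi}^2\le C(1+\nm u+|y|)^2 .
\end{equation}
Below, $\nabla\psi$ and $\partial_j\psi$ denote derivatives in $u$.

\begin{proposition}\label{prop:emp}
With probability tending to one, for all $\psi\in\mathcal F$, $j\in[q]$ and $\nm\omega\le R$,
\begin{align}
|\G_\psi(\omega)|+\nm{\nabla_\omega\G_\psi(\omega)}&=\tO(\delta),\label{e1}\\
\Pi\nabla_W\G_\psi(\omega)&=\Xi_{\nabla\psi}(\omega^\circ)+\tO(\delta\nm N+\delta^2),\label{e2}\\
\G_\psi(\omega)&=\ip{\Xi_{\nabla\psi}(\omega^\circ)}N+\tO(\delta\nm N^2+\delta^2\nm N+m^{-1/2}),\label{e3}\\
\big(\mu^\top\nabla_W\G_\psi(\omega)\big)_j&=\ip{\Xi_{z\partial_j\nabla\psi}(\omega^\circ)}N+\tO(\delta\nm N^2+\delta^2+m^{-1/2}).\label{e4}
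\end{align}
\end{proposition}
\begin{proof}
All statements in this proof hold with probability tending to one.

\noindent(\textbf{Step 1}). Let $g$ have first and second derivatives in $(u,v)$ bounded by $\Gamma$. Fix $\omega,\omega'$ and a unit direction $(E,E')$ in the space of $(W,v)$. The component of $\nabla_\omega\G_g(\omega)-\nabla_\omega\G_g(\omega')$ in this direction is a centered average of i.i.d.\ variables bounded by
\[
C\Gamma\,(1+\nm{E^\top X_i})\big(\nm{(W-W')^\top X_i}+\nm{v-v'}\big).
\]
These have sub-exponential norm at most $C\Gamma\nm{\omega-\omega'}$. By Bernstein's inequality \cite[Section 2.8]{Ver}, the average exceeds $C_1\Gamma\nm{\omega-\omega'}\delta\sqrt{\log\phi}$ with probability at most $2\exp(-cC_1^2n\log\phi)$.

Take a union bound over a $\frac12$-net of directions and a $\phi^{-2}$-net of the ball of radius $R$. This involves $\exp(Cn\log\phi)$ events. On $\{\nm X_{\rm op}\le3\sqrt m\}$, the map $\nabla_\omega\G_g$ is $C\Gamma$-Lipschitz. Hence, uniformly on the ball,
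\begin{equation}\label{net}
\nm{\nabla_\omega\G_g(\omega)-\nabla_\omega\G_g(\omega')}=\Gamma\,\tO\big(\delta\nm{\omega-\omega'}+\phi^{-2}\big).
\end{equation}
The same argument gives $\nm{\nabla_\omega\G_g}=\Gamma\,\tO(\delta)$.

\noindent(\textbf{Step 2}). Let $B=(\log\phi)^{C_0}$ with $C_0$ large. Let $\Upsilon$ be a smooth cutoff, equal to one on the unit ball and to zero outside the ball of radius two. Put $\psi^B=\psi\cdot\Upsilon((u,y,z)/B)$. We show that, uniformly in $\omega$,
\begin{equation}\label{trunc}
\nm{\nabla_\omega\G_{\psi-\psi^B}}=\tO(\delta^2).
\end{equation}
For a set $I$ of $n$ rows, $\mathbb P(\nm{X_I}_{\rm op}>2\sqrt n+t)\le e^{-t^2/2}$, and there are at most $(e\phi)^n$ such sets. So $\nm{X_I}_{\rm op}^2\le Cn\log\phi$ for all $|I|\le n$. Also $\E[Y^2;|Y|>B/2]\le\phi^{-2}$, so $\sum_iY_i^2\mathbf 1\{|Y_i|>B/2\}\le n$ by Markov's inequality.

Let $r_i=\nm{(W^\top X_i,Y_i,Z_i)}$ and $I(W)=\{i:r_i>B\}$. For $I\subset I(W)$ with $|I|\le n$, the two bounds give $\sum_Ir_i^2\le Cn\log\phi+|I|B^2/4$. Therefore
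\[
|I|B^2\le\sum_{i\in I}r_i^2\le Cn\log\phi .
\]
This excludes $|I|=n$, so it applies to $I=I(W)$.

The function $\psi-\psi^B$ satisfies \eqref{growth}, and its gradient vanishes at the samples outside $I(W)$. So the gradient of its empirical mean has norm at most
\[
\frac Cm\Big\{\nm{X_{I(W)}}_{\rm op}\Big(\sum_{I(W)}r_i^2\Big)^{1/2}+\sum_{I(W)}r_i^2\Big\}\le C\delta^2\log\phi .
\]
The gradient of its expectation is $O(\phi^{-2})$ by the choice of $B$. This proves \eqref{trunc}.

\noindent(\textbf{Step 3}). Step 1 applies to $\psi^B$ with $\Gamma=\tO(1)$. With \eqref{trunc}, it gives the gradient bound in \eqref{e1} and
\[
\nm{\nabla_\omega\G_\psi(\omega)-\nabla_\omega\G_\psi(\omega^\circ)}=\tO(\delta\nm N+\delta^2).
\]
By independence, $\Pi\nabla_W\G_\psi(\omega^\circ)=\Xi_{\nabla\psi}(\omega^\circ)$, and \eqref{e2} follows. Integrating along the segment from $\omega^\circ$ to $\omega$ and using Lemma \ref{lem:slice} gives \eqref{e3} and the rest of \eqref{e1}.

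By \eqref{trunc}, the left side of \eqref{e4} is $\G_g(\omega)+\tO(\delta^2)$, where $g=z\partial_j\psi^B$. Integrate \eqref{net} for this $g$ along the same segment. This gives \eqref{e4} with $\psi^B$ in place of $\psi$ on the right. Finally $[z\partial_j\nabla(\psi-\psi^B)]\le\phi^{-2}$, so Lemma \ref{lem:slice} removes the cutoff.
\end{proof}

\subsection{Blow-up and an invariant region}
We write $\nabla_S$ for the tangential gradient on the unit sphere.

\begin{lemma}\label{lem:blow}
If $\tau_*<\infty$ in \eqref{ode}, then $P_{F,G}(\beta)/\nm\beta^k$ has a positive limit as $\tau\uparrow\tau_*$.
\end{lemma}
\begin{proof}
Put $r=\nm\beta$, $\pi=P_{F,G}(\beta)/r^k$ and $g=\nm{\nabla_SP_{F,G}(\beta/r)}$. Then $r\to\infty$ and
\[
r'\le k\pi r^{k-1}+C,\qquad\pi'\ge r^{k-2}g^2-Cg/r\ge-C'r^{-k}.
\]
So the bounded function $\pi$ has a limit. Suppose this limit is not positive. After the last time at which $r=D$, we then have $\pi\le CD^{-k}$, and so $r'\le C$ while $r\le2D$. Reaching $2D$ thus takes time at least $D/C$. For large $D$ this exceeds $\tau_*$, a contradiction.
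\end{proof}

Let $\mathbf P$ be a vector of homogeneous polynomials of degree $k$ on $\R^q$, and let $\mathsf e$ be a unit vector. Put
\[
\Psi_\rho(b)=\nm{\rho\mathsf e+\mathbf P(b)}-\rho\quad(0\le\rho<\infty),\qquad\Psi_\infty(b)=\ip{\mathsf e}{\mathbf P(b)}.
\]
Note that $\Psi_\rho\ge\Psi_\infty$.

\begin{lemma}\label{lem:cone}
For almost every $p_0>0$ there is $\iota_0>0$ such that the following holds for all $\rho\in[0,\infty]$. Suppose $b\ne0$, $\Psi_\rho(b)\ge p_0\nm b^k$, and
\[
b'=b+h\big(\nabla\Psi_\rho(b)+r\big),\qquad0\le h\nm b^{k-2}\le\iota_0,\qquad\nm r\le\iota_0\nm b^{k-1}.
\]
Then $\Psi_\rho(b')\ge p_0\nm{b'}^k$ and $\nm b+p_0h\nm b^{k-1}\le\nm{b'}\le2\nm b$. Consequently, along any run $b^{(0)},\dots,b^{(j)}$ of such steps,
\begin{equation}\label{sums}
\sum_{i<j}h^{(i)}\le C\nm{b^{(0)}}^{2-k},\qquad\sum_{i<j}h^{(i)}\nm{b^{(i)}}^k\le C\nm{b^{(j)}}^2 .
\end{equation}
\end{lemma}
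\begin{proof}
Since $\Psi_\rho(cb)=c^k\Psi_{\rho/c^k}(b)$ for $c>0$, we may assume $\nm b=1$. By Sard's theorem, we may take $p_0$ not to be a critical value of $\Psi_\infty$ or $\Psi_0$ on the sphere. The set
\[
\mathcal K=\{(\rho,b):\rho\in[0,\infty],\ \nm b=1,\ \Psi_\rho(b)\ge p_0\}
\]
is compact. Near it, $\Psi_\rho$ and its first two derivatives in $b$ are jointly continuous.

Let $\mathsf n$ be the direction of $\rho\mathsf e+\mathbf P(b)$, with $\mathsf n=\mathsf e$ if $\rho=\infty$. Then $\nabla\Psi_\rho=\mathbf P'(b)^\top\mathsf n$ and $\ip b{\nabla\Psi_\rho}=k\ip{\mathsf n}{\mathbf P}$. Moreover
\[
\ip{\mathsf n}{\mathbf P}-\Psi_\rho=\rho(1-\ip{\mathsf n}{\mathsf e})\ge0,
\]
where the right side is read as zero if $\rho=\infty$. With $\pi(b)=\Psi_\rho(b)/\nm b^k$, on $\mathcal K$ we have
\[
\mathcal D:=\ip{\nabla\pi}{\nabla\Psi_\rho}=\nm{\nabla_S\Psi_\rho}^2+k^2\ip{\mathsf n}{\mathbf P}\big(\ip{\mathsf n}{\mathbf P}-\Psi_\rho\big)\ge0 .
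\]
If $\mathcal D=0$, then $\nabla_S\Psi_\rho=0$, and either $\rho=0$ or $\mathsf n=\mathsf e$. In the latter case $\Psi_\rho$ and $\Psi_\infty$ have the same value and gradient at $b$. In both cases $\Psi_\rho(b)\ne p_0$. By compactness, there is $\iota>0$ with $\mathcal D\ge\iota$ on $\mathcal K\cap\{\Psi_\rho\le p_0+\iota\}$.

Taylor's formula gives $\pi(b')\ge\pi(b)+h(\mathcal D-C\iota_0)$. For small $\iota_0$ this is at least $p_0$, whether or not $\pi(b)\le p_0+\iota$. Also $\nm{b'}\ge\ip b{b'}\ge1+h(kp_0-\iota_0)$ and $\nm{b'}\le1+C\iota_0$. Finally, \eqref{sums} follows by telescoping $\nm b^{2-k}$ and $\nm b^2$.
\end{proof}

\section{Controls for the gradient descent iterates}\label{sec:iter}

The remaining arguments are deterministic. For each $n$ we fix a data set on which Proposition \ref{prop:emp} and the uniform bounds of Lemma \ref{lem:slice} hold. We also require the deviation in \eqref{inner} to be at most $n^{-1/4}$ at one deterministic point $\omega_*=(QA_*,v_*)$, specified in each proof. Only the finitely many functions $\nabla\psi$ and $z\partial_j\nabla\psi$, $\psi\in\mathcal F$, are involved, so such data sets have probability tending to one. A limit that holds along every such sequence of data sets therefore holds in probability.

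Define
\[
h_t=\eta_t\nm{a_t},\qquad s_t=\sum_{r<t}h_r,\qquad\tau_t=\eps^{k-2}s_t,\qquad e_t=a_t/\nm{a_t},
\]
with $e_t$ any unit vector if $a_t=0$. Put $F_t=\ip{a_t}{H(\cdot,v_t)}$ and $g_t=(\ip{a_t}H-y)\nabla\ip{e_t}H$. The $u$-gradient of the loss is $\nm{a_t}g_t$.

With $\mathcal R_t=\nabla_W(\LL-\bar\LL)(\theta_t)$, formula \eqref{pop} gives
\begin{equation}\label{step}
W_{t+1}=W_t(I-\eta_tM_t)+\eta_t\mu p_t^\top-\eta_t\mathcal R_t .
\end{equation}
The matrix $\mathcal R_t$ is a linear combination of the $\nabla_W\G_\psi$ with coefficients $O(\nm{a_t})$.

Put $\nu=\delta^{1/(2k-3)}$. Then $\tO(\nu)=o(1)$ and $\eps\ge\nu^2$. Since $k\ge3$,
\begin{equation}\label{scales}
\delta\le\nu\eps^{k-2},\qquad\delta\nu^2+\delta^2+m^{-1/2}\le3\nu\eps^{k-1},\qquad\delta^2\eps^{2-k}\le\eps^{k-1}.
\end{equation}
In particular, if $\nm{\theta_t}\le R$, then
\begin{equation}\label{crude}
\nm{b_{t+1}}\le C\nm{b_t}+o(\eps),\qquad\nm{N_{t+1}}\le C\nm{N_t}+o(\eps).
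\end{equation}
This bounds the overshoot at each stopping time below.

Given a constant $\bar\tau$, call $t$ \emph{regular} if $\tau_t\le\bar\tau$ and, for all $r\le t$,
\[
\nm{\theta_r}\le R,\qquad s_{\min}(W_r)\ge1/R,\qquad\nm{b_r}\le1/(2R).
\]
The graph coordinates of the column space of $W_t$ are $\tilde b_t=A_t^{-\top}b_t$ and $\tilde N_t=N_tA_t^{-1}$.

\begin{lemma}\label{lem:step}
At regular times, $\nm{A_t^{-1}}\le C$ and $\nm{N_t}\le C\delta s_t\le C\nu$. If $t+1$ is regular, then
\begin{align}
(\tilde N_{t+1}-\tilde N_t)A_{t+1}&=h_t\big[-\Xi_{g_t}(\omega_t^\circ)+o(\delta)\big],\label{r1}\\
A_{t+1}^\top(\tilde b_{t+1}-\tilde b_t)&=\eta_t\nabla P_{F_t,G_t}(b_t)+h_t\big[\mathfrak d_t+O(\nm{b_t}^k)+o\big((\eps+\nm{b_t})^{k-1}\big)\big],\label{r2}
\end{align}
where $(\mathfrak d_t)_j=-\ip{\Xi_{z\partial_jg_t}(\omega_t^\circ)}{N_t}=O(\eps^{k-1})$. All bounds are uniform in $t$.
\end{lemma}
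\begin{proof}
We use induction on $t$. By \eqref{crude}, $\nm{N_{t+1}}=o(1)$, so $s_{\min}(A_{t+1})\ge1/(4R)$. Multiply \eqref{step} on the left by $\Pi-\tilde N_tQ^\top$ and by $\mu^\top-\tilde b_t^\top Q^\top$. Both annihilate $W_t$, so $M_t$ drops out:
\begin{align*}
(\tilde N_{t+1}-\tilde N_t)A_{t+1}&=-\eta_t\big(\Pi\mathcal R_t-\tilde N_tQ^\top\mathcal R_t\big),\\
A_{t+1}^\top(\tilde b_{t+1}-\tilde b_t)&=\eta_t\big(p_t-\mathcal R_t^\top\mu+\mathcal R_t^\top Q\tilde b_t\big).
\end{align*}
By \eqref{e1} and \eqref{e2}, the first identity gives \eqref{r1} with error $h_t\tO(\delta\nu)$. Hence $\nm{\tilde N_{t+1}-\tilde N_t}\le C\delta h_t$ for large $n$, with $C$ independent of the constant in the induction hypothesis. This closes the induction.

By \eqref{pop}, \eqref{e1} and \eqref{e4}, the second identity gives \eqref{r2} with last error term $h_t\tO(\delta\nu^2+\delta^2+m^{-1/2}+\delta\nm{b_t})$. Also $\mathfrak d_t=O(\delta^2s_t)$. Now apply \eqref{scales}.
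\end{proof}

\begin{lemma}\label{lem:scale}
Suppose $\delta^2\eps^{3-2k}\to\chi$ and $b_0/\eps\to\beta_0$. Let $t_n$ be regular times with $\max_{t\le t_n}\nm{b_t}=O(\eps)$. Suppose that, for each $\iota>0$,
\[
(A_t,v_t,\nm{a_t},e_t)\to(A_*,v_*,\alpha_*,e)\quad\text{uniformly over }t\le t_n\text{ with }\tau_t\ge\iota .
\]
Let $\beta$ solve \eqref{ode} for $F=\ip e{H(\cdot,v_*)}$ and $G=A_*^\top A_*$, with $\beta(0)=A_*^\top\beta_0$. If $\limsup\tau_{t_n}<\tau_*$, then
\[
\max_{t\le t_n}\nm{A_*^\top\tilde b_t/\eps-\beta(\tau_t)}\to0 .
\]
\end{lemma}
\begin{proof}
Let $g_*=(\alpha_*F-y)\nabla F$. Sum \eqref{r1} and use the Lipschitz bound of Lemma \ref{lem:slice}. The steps with $\tau_t<\iota$ contribute $O(\iota\delta\eps^{2-k})$, and $\iota$ is arbitrary. Hence, uniformly in $t\le t_n$,
\[
N_t=-s_t\,\Xi_{g_*}(\omega_*)+o(\delta\eps^{2-k}).
\]
At $\omega_*$ the pre-activation $U$ is independent of $(Z,Y)$, and $\E Z=\E[ZY]=0$. So \eqref{inner} gives
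\[
\phi\ip{\Xi_{z\partial_jg_*}}{\Xi_{g_*}}\to\tfrac12\E\big[Z\,\partial_j\{(\alpha_*F-Y)^2\nm{\nabla F}^2\}\big]=\tfrac12\E[ZY^2]\,\E\,\partial_j\nm{\nabla F}^2=(d_{F,G})_j .
\]
By \eqref{r2}, the vectors $\hat\beta_t=A_*^\top\tilde b_t/\eps$ therefore satisfy
\[
\hat\beta_{t+1}-\hat\beta_t=(\tau_{t+1}-\tau_t)\big[\chi\tau_td_{F,G}+\nabla P_{F,G}(\hat\beta_t)+r_t\big].
\]
Here $r_t=O(1)$, and $r_t=o(1)$ on $\{\tau_t\ge\iota\}$. This is a bounded Euler scheme with vanishing steps and vanishing total error. Gr\"onwall's inequality concludes the proof.
\end{proof}

Both lemmas also hold for $\bar\theta_t$, with $\mathcal R_t$, $N_t$, $\Xi$ and $\chi$ replaced by zero.

\section{Proofs for Section \ref{sec:main}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}
Take $\bar\tau=1$ and $c\le1/R$. Initially $\nm{\tilde b_0}\le2\Lambda\eps$. Let $r<t$, and suppose that $r$ is regular and $\nm{\tilde b_r}\le3\Lambda\eps$. Then $r+1$ is regular by \eqref{crude}, and \eqref{r2} gives $\nm{\tilde b_{r+1}-\tilde b_r}\le Ch_r\eps^{k-1}$. These increments sum to at most $CRc\,\eps$, which is below $\Lambda\eps$ for small $c$. By induction $\nm{b_t}\le C\eps$. The bound on $\Et_t$ follows from \eqref{pop} and $2\LL_0\ge\var Y$. \qed

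\subsection{Proof of Theorem \ref{thm:stable}}
\noindent(\textbf{Step 1}). We first control all coordinates other than $b_t$. The matrices $A$ along the null trajectory are invertible, since singularity would persist in the limit. Choose $R$ so that this trajectory has norm at most $R/2$ and $s_{\min}(A)\geq2/R$. By \eqref{pop}, \eqref{e1} and \eqref{step}, while $\nm{\theta_t}\le R$,
\[
\vartheta_{t+1}=\mathcal T(\vartheta_t)+O(\nm{b_t}^k)+\tO(\delta),\qquad A_{t+1}=A_t(I-\eta M_0(\vartheta_t))+O(\nm{b_t}^k)+\tO(\delta).
\]
Together with \eqref{crude}, this shows that the iterates converge to the null trajectory at each fixed time. They therefore do so uniformly up to some $t_0\to\infty$ with $t_0=o(\eps^{2-k})$.

In a suitable norm, $\mathcal T$ is a contraction near $\vartheta_*$. Also $\nabla\LL_0(\vartheta_*)=0$, and $\eps^{2-k}\tO(\delta)=o(1)$ by \eqref{scales}. Put $S_t=\sum_{r<t}\nm{b_r}^k$. Iterating the contraction gives the following, as long as $t_0\le t=O(\eps^{2-k})$ and $S_t$ is below a small constant:
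\begin{equation}\label{slave}
\nm{\vartheta_t-\vartheta_*}\le o(1)+C\max_{r<t}\nm{b_r}^k,\qquad\nm{A_t-A_*}+\sum_{r=t_0}^t\nm{\vartheta_r-\vartheta_*}\le o(1)+CS_t .
\end{equation}

\noindent(\textbf{Step 2}). Fix $\tau'<\tau_*$, and put $t_1=\lfloor\tau'\eps^{2-k}/\eta\rfloor$ and $\hat b_t=A_*^\top\tilde b_t$. Stop at $t_1$, or earlier if $\nm{\hat b_t}/\eps$ exceeds $1+\max_{[0,\tau']}\nm\beta$. Up to this time $S_t=O(\eps^2)$. So \eqref{slave} verifies the hypotheses of Lemma \ref{lem:scale} and gives $\tau_t=\nm{a_*}\eta t\eps^{k-2}+o(1)$.

Multiplying $F$ by $\nm{a_*}$ multiplies $P_{F,G}$ by $\nm{a_*}$ and $d_{F,G}$ by $\nm{a_*}^2$, which is exactly this change of time. Hence $\hat b_t/\eps-\beta(\eta t\eps^{k-2})\to0$ uniformly, and the stopping time is $t_1$. With \eqref{pop}, this proves (1). It also shows that $T_\kappa>t_1$.

\noindent(\textbf{Step 3}). Let $\tau_*<\infty$. We use Lemma \ref{lem:cone} with the scalar $\mathbf P=P_{F,G}$, $\mathsf e=1$, $\rho=\infty$ and $h=\eta$. Take $p_0$ below the limit in Lemma \ref{lem:blow}. Take $\tau'$ close to $\tau_*$, so that $D=\nm{\beta(\tau')}$ is large and $\hat b_{t_1}$ lies in the region $\{P_{F,G}(b)\ge p_0\nm b^k\}$.

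Let $\kappa_1$ be a small constant. Suppose that the steps from $t_1$ to $t$ were covered by the lemma and that $\nm{\hat b_t}\le\kappa_1$. By \eqref{sums},
\[
t-t_1\le C(D\eps)^{2-k},\qquad S_{t+1}\le o(1)+C\nm{\hat b_t}^2 .
\]
So $t+1$ is regular, and \eqref{slave} and \eqref{r2} give
\[
\hat b_{t+1}-\hat b_t=\eta\nabla P_{F,G}(\hat b_t)+O\big(D^{1-k}+\kappa_1+o(1)\big)\nm{\hat b_t}^{k-1}.
\]
The constants do not depend on $D$ or $\kappa_1$. For large $D$ and small $\kappa_1$, the lemma thus covers the next step too. Hence $\nm{\hat b_t}$ exceeds $\kappa_1$ within $C(D\eps)^{2-k}$ steps after $t_1$. Letting $\tau'\uparrow\tau_*$ gives $\eta\eps^{k-2}T_\kappa\to\tau_*$ for $\kappa\le\kappa_1/4$.

At $t=T_\kappa$ we have $\nm{b_t}\asymp\kappa$ and $P_{F,G}(\hat b_t)\ge p_0\nm{\hat b_t}^k$. By \eqref{pop}, \eqref{slave} and $\nabla\LL_0(\vartheta_*)=0$,
\[
\Et_t\le2\LL_0(\vartheta_*)-c\kappa^k+C\kappa^{k+1}+o(1).
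\]
This proves (2).

\noindent(\textbf{Step 4}). If $\phi=o(n^{k-3/2})$, then $\eps\gg n^{-1/2}$, so $(\chi,\beta_0)=(1,0)$. Steps 1 and 2 apply to $\bar\theta_t$ with $\chi=0$ and $\beta\equiv0$. So on any horizon $O(\phi^\gamma)$, the iterates $\bar\theta_t$ follow the null trajectory and have vanishing alignment. Up to $t_1$ the same holds for $\theta_t$, and $N_t\to0$. This proves (3). \qed

\subsection{Proof of Proposition \ref{prop:example}}
Let $\sigma_0(u)=u^2e^{-u^2}$, which is the case $\varsigma=0$. For $U\sim\mathcal N(0,G)$,
\[
\mathsf S(G):=\E\sigma_0(U)=G(1+2G)^{-3/2},\qquad\mathsf K(G):=\E\sigma_0(U)^2=3G^2(1+4G)^{-5/2}.
\]
Up to a constant, $2\LL_0=\mathsf K\cdot(a-\mathsf S/\mathsf K)^2-\mathsf S^2/\mathsf K$. Moreover
\[
\big(\log(\mathsf S^2/\mathsf K)\big)'=\frac{4(1-G)}{(1+2G)(1+4G)}.
\]
So $\LL_0$ has a nondegenerate minimum at $(1,a_0)$, where $a_0=\mathsf S(1)/\mathsf K(1)$. The Jacobian of $\mathcal T$ there is $I-\eta\,\mathrm{diag}(4,1)\nabla^2\LL_0$, which has spectral radius below one for small $\eta$. Fix such an $\eta$. For small $\varsigma$, the attracting fixed point persists near $(1,a_0)$ and still attracts $(1,a_0)$. So the plateau is stable, with $A_*>0$.

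By the heat equation,
\[
\E\sigma_0^{(2i)}(Z)=2^i\mathsf S^{(i)}(1)=(-2)^i(2i-1)!!\,3^{-i-3/2}(1-i),
\]
which is nonzero for $i\ge2$. Also
\[
\E(\sigma_0'^2)''(Z)=4\E\big[Z^2(Z^2-1)^3e^{-2Z^2}\big]=-16\cdot5^{-7/2}.
\]
Let $U$ have the variance of the perturbed fixed point, and let $\varsigma>0$ be small. For even $k$, $\E\sigma^{(k)}(U)\ne0$ by continuity. For odd $k$, since $\sigma_0$ is even, $\E\sigma^{(k)}(U)=-\varsigma\,\E\sigma_0^{(k+1)}(Z)+o(\varsigma)\ne0$. Likewise $\E[\sigma'\sigma''(U)]=8\cdot5^{-7/2}\varsigma+o(\varsigma)>0$.

For either sign in $\varphi_*$, we have $\E[ZY^2]=2(k+1)!$, so $d:=d_{F,G}>0$. Choose the sign so that $P_{F,G}(b)=pb^k$ with $p>0$. The solution of $\beta'=\chi d\tau+kp\beta^{k-1}$ is then positive for $\tau>0$, and so it blows up. \qed

\subsection{Proof of Theorem \ref{thm:centered}}
Here $\delta^2=\eps^{2k-3}$ and $\eps^{2-k}=\phi^\gamma$. We take $\omega_*=(Q,v_0)$ and $R$ large.

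\noindent(\textbf{Step 1}). We derive the equations for the output layer. It evolves by
\begin{equation}\label{aeq}
a_{t+1}=(I-\eta\hat K_t)a_t+\eta\hat c_t,
\end{equation}
where $\hat K_t$ and $\hat c_t$ are the sample means of $HH^\top$ and $YH$ at $\omega_t$. Define
\begin{gather*}
\Delta_t=\nm{A_t-I}+\nm{v_t-v_0},\qquad s_t'=\alpha+s_t,\\
\mathsf m_t=\phi\,\big(\ip{\Xi_{y\nabla H_j}(\omega_*)}{\tilde N_t}\big)_{j\in[q]},\qquad\mathbf P=K^{-1/2}\big(P_{H_j(\cdot,v_0),I}\big)_{j\in[q]}.
\end{gather*}
Call $t$ \emph{controlled} if $\tau_t\le\bar\tau$ and $\Delta_r+\nm{b_r}+\nm{a_r}$ is below a small constant for all $r\le t$. By induction and \eqref{crude}, controlled times are regular. At such times
\[
\hat K_t=K+O(\Delta_t+\nm{b_t})+o(1),
\]
so $\nm{I-\eta\hat K_t}_{\rm op}\le\varrho$ for a constant $\varrho<1$. By \eqref{r1}, $\nm{\mathsf m_t-\mathsf m_r}\le C(s_t-s_r)$ for $r\le t$, and $\mathsf m_0=0$.

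Since $c_0=0$, both $M_0$ and $\nabla_v\LL_0$ are $O(\nm a^2)$. Also $s_t\tO(\delta)=o(1)$. So \eqref{pop} and \eqref{e1} give
\begin{equation}\label{c0}
\Delta_{t+1}\le o(1)+C\sum_{r\le t}h_r\big(\nm{a_r}+\nm{b_r}^k\big).
\end{equation}
The conditions on $\phi$ and $\alpha$ imply $\tO(m^{-1/2})+n^{-k/2}=o(\alpha\delta^2)$. Hence Lemma \ref{lem:pop} and \eqref{e3} give
\begin{equation}\label{c1}
\hat c_t=\delta^2\mathsf m_t+K^{1/2}\mathbf P(\tilde b_t)+O\big(\Delta_t+\nm{b_t}+o(1)\big)\big(\delta^2s_t'+\nm{b_t}^k\big).
\end{equation}

\noindent(\textbf{Step 2}). Call a sequence of times $t_n$ \emph{early} if $s_{t_n}=O(\phi^\gamma)$ and $\max_{t\le t_n}\nm{b_t}=O(\eps)$. The estimates in Steps 2--4 are uniform over $t\le t_n$ for any early sequence, with $\bar\tau$ chosen accordingly.

While $t$ is controlled, \eqref{r2} gives
\begin{equation}\label{bsmall}
\nm{b_t}\le C(n^{-1/2}+s_t\eps^{k-1}),\qquad\nm{b_t}^k\le C(n^{-k/2}+s_t\eps^{2k-2})=o(\delta^2s'_t).
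\end{equation}
By \eqref{aeq} and \eqref{c1}, $\nm{a_{t+1}}\le C\alpha\varrho^t+C\delta^2s_t'$. As $\delta^2s_t^2=O(\eps)$, \eqref{c0} yields $\Delta_{t+1}=o(1)$. So all $t\le t_n$ are controlled, and $\nm{\theta_t-\theta_0}=o(1)$.

Now \eqref{c1}, \eqref{r1} and \eqref{inner} become
\[
\hat c_t=\delta^2\mathsf m_t+o(\delta^2s_t'),\qquad\mathsf m_{t+1}-\mathsf m_t=\eta Ja_t+o(\nm{a_t}).
\]
Put $w_t=K^{-1}\mathsf m_t$. After increasing $\varrho<1$ slightly, \eqref{aeq} gives
\[
\nm{a_{t+1}-\delta^2w_{t+1}}\le\varrho\nm{a_t-\delta^2w_t}+o(\delta^2s'_t),
\]
and therefore
\begin{equation}\label{aslave}
\nm{a_t-\delta^2w_t}\le C\alpha\varrho^t+o(\delta^2s'_t).
\end{equation}

Let $t_1=\lceil\log^2\phi\rceil$. Up to $t_1$ we have $s_t=O(\alpha)$. Summing \eqref{aeq} gives $\eta\sum_{t<t_1}a_t=K^{-1}a_0+o(\alpha)$. Hence
\begin{equation}\label{seed}
w_{t_1}=K^{-1}JK^{-1}a_0+o(\alpha).
\end{equation}
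For $t\ge t_1$ the first term in \eqref{aslave} is negligible, so
\begin{equation}\label{lin}
w_{t+1}=w_t+\eta\delta^2\big(K^{-1}Jw_t+o(s_t')\big),\qquad s'_{t+1}=s'_t+\eta\delta^2\big(\nm{w_t}+o(s_t')\big).
\end{equation}

\noindent(\textbf{Step 3}). We prove (1). Let $t_2$ be the first time at which $s_t\ge c_*\phi^\gamma$ or $\nm{b_t}\ge\eps$. This sequence is early. By \eqref{bsmall}, the second alternative does not occur if the constant $c_*$ is small.

The matrix $K^{-1}J$ is self-adjoint and nonnegative for the inner product with norm $\nm w_K=\nm{K^{1/2}w}$. Fix $\iota'>0$. By \eqref{lin}, the quantity $\nm{w_t}_K+\iota's_t'$ grows by a factor at most $1+\eta\delta^2(\lambda+C\iota'+o(1))$ per step. It is $O(\alpha)$ at $t_1$. As $\iota'$ is arbitrary, $t_2\ge(1-o(1))T_*$. By Step 2, this proves the claims on $\theta_t$ and $\Et_t$.

For the population iterates, \eqref{aslave} holds with $w_t=0$. So $s_t\le\phi^{o(1)}$ for $t=O(\phi\log\phi)$, and $t_2$ is not reached by then. This completes (1).

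\noindent(\textbf{Step 4}). Assume now the hypotheses of (2). Split $w_t=w_t^++w_t^-$, where $w_t^+\in\mathcal V$ and $w_t^-$ is $K$-orthogonal to $\mathcal V$. Put
\[
x_t=\nm{w_t^+}_K,\qquad\mathsf u_t=\nm{w_t^-}_K/x_t,\qquad\mathsf v_t=s_t'/x_t .
\]
For a unit $e\in\mathcal V$, \eqref{seed} gives $\ip{Ke}{w_{t_1}}=\lambda\ip e{a_0}+o(\alpha)$. So $x_{t_1}\asymp\alpha$, and $\mathsf u_{t_1},\mathsf v_{t_1}$ are bounded. While $\mathsf v_t$ stays below any fixed constant $C_1$, \eqref{lin} gives
\begin{gather*}
w^+_{t+1}=(1+\eta\lambda\delta^2)w_t^++o(\delta^2x_t),\\
\mathsf u_{t+1}\le(1-c\delta^2)\mathsf u_t+o(\delta^2),\qquad\mathsf v_{t+1}\le(1-c\delta^2)\mathsf v_t+C\delta^2(1+\mathsf u_t).
\end{gather*}
Here $c$ and $C$ do not depend on $C_1$. So for large $C_1$, the bound $\mathsf v_t\le C_1$ persists. Since also $x_t\le Cs_t$, we get
\[
s_t'\asymp x_t\asymp\alpha\exp\big\{(\eta\lambda+o(1))\delta^2(t-t_1)\big\}.
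\]
In particular $t_2=(1+o(1))T_*$.

Fix $\iota>0$. The early times with $\tau_t\ge\iota$ lie within $O(\phi)$ steps of $t_2$. At these times $\mathsf u_t=o(1)$, and the direction of $w_t^+$ changes by $o(1/\phi)$ per step. By \eqref{aslave}, along a subsequence, $e_t$ converges uniformly over these times to a unit vector $e\in\mathcal V$.

Let $\beta$ and $\tau_*<\infty$ belong to this $e$, and fix $\tau'\in(\tau_*/2,\tau_*)$. Let $t_3$ be the first time at which $\tau_t\ge\tau'$ or $\nm{\tilde b_t}/\eps>1+\max_{[0,\tau']}\nm\beta$. This sequence is early, and Lemma \ref{lem:scale} excludes the second alternative. With $\mathsf e=K^{1/2}e/\nm e_K$ and $\rho=\delta^2\nm{w_{t_3}}_K$, we obtain
\begin{equation}\label{entry}
\begin{gathered}
t_3=t_2+O(\phi),\qquad\tilde b_{t_3}=\eps\big(\beta(\tau')+o(1)\big),\qquad\rho\asymp\eps^{k-1},\\
K^{1/2}a_{t_3}=\rho(\mathsf e+o(1)),\qquad\delta^2K^{-1/2}\mathsf m_{t_3}=\rho(\mathsf e+o(1)).
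\end{gathered}
\end{equation}
The constants in $\rho\asymp\eps^{k-1}$ do not depend on $\tau'$.

\noindent(\textbf{Step 5}). We follow the iterates past the blow-up with Lemma \ref{lem:cone}, for the present $\mathbf P$, $\mathsf e$ and $\rho$. The function $\Psi_\infty$ is a positive multiple of the polynomial in the plateau equation for $e$, and $\Psi_\rho\ge\Psi_\infty$. By Lemma \ref{lem:blow}, we can choose $p_0$ such that $\Psi_\rho(\tilde b_{t_3})\ge p_0\nm{\tilde b_{t_3}}^k$ whenever $\tau'$ is close to $\tau_*$.

Put $\zeta_t=\rho\mathsf e+\mathbf P(\tilde b_t)$ and $D=\nm{\beta(\tau')}$, and take $\bar\tau=\tau_*+1$. Choose a small $\iota_1$. Then choose $\kappa_1$ and $\tau'$ so that $\varpi=\kappa_1+D^{2-k}$ is much smaller than $\iota_1$. The constants below do not depend on $\iota_1$, $\kappa_1$ or $D$. We claim that, for $t\ge t_3$ and until $\nm{\tilde b_t}$ exceeds $\kappa_1$:
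\begin{enumerate}
\item[(i)] each step $r\in[t_3,t)$ of $\tilde b$ is covered by Lemma \ref{lem:cone}, with step size $\eta\nm{\zeta_r}$;
\item[(ii)] $\nm{K^{1/2}a_r-\zeta_r}\le\iota_1\nm{\zeta_r}$ for $r\in[t_3,t]$.
\end{enumerate}
This holds at $t_3$ by \eqref{entry}, because $\mathbf P(\tilde b_{t_3})=o(\rho)$. Suppose it holds at $t$ and $\nm{\tilde b_t}\le\kappa_1$. Then
\[
h_r\asymp\nm{\zeta_r}\asymp\eps^{k-1}+\nm{\tilde b_r}^k\qquad(t_3\le r\le t).
\]
By \eqref{sums} and \eqref{c0}, $s_{t+1}-s_{t_3}\le CD^{2-k}\phi^\gamma$ and $\Delta_{t+1}\le o(1)+C\kappa_1^2$. So $t+1$ is controlled, and $\delta^2\nm{\mathsf m_t-\mathsf m_{t_3}}\le C\varpi\rho$. Now \eqref{r2} and (ii) give
\[
\tilde b_{t+1}-\tilde b_t=\eta\nm{\zeta_t}\Big[\nabla\Psi_\rho(\tilde b_t)+O(\iota_1+\varpi)\nm{\tilde b_t}^{k-1}\Big].
\]
This extends (i), and it shows that $\nm{\zeta_{t+1}-\zeta_t}\le C\varpi\nm{\zeta_t}$. Next, \eqref{c1} gives $\hat c_t=K^{1/2}\zeta_t+O(\varpi\nm{\zeta_t})$. So, by \eqref{aeq},
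\[
K^{1/2}a_{t+1}-\zeta_{t+1}=(I-\eta K)\big(K^{1/2}a_t-\zeta_t\big)+O(\varpi\nm{\zeta_t}).
\]
This extends (ii), and the claim follows.

Every step has $h_t\ge c\eps^{k-1}$, and the $h_t$ sum to $O(\eps^{2-k})$. Hence, within $O(\eps^{3-2k})=O(\phi)$ steps, we reach a time with $\kappa_1/2\le\nm{\tilde b_t}\le\kappa_1$. At that time $\rho=o(\nm{\zeta_t})$, and Lemma \ref{lem:pop} and (ii) give
\[
\Et_t=\E Y^2-2\ip{a_t}{\E[YH]}+a_t^\top\E[HH^\top]a_t=\var Y-\big(1-O(\iota_1+\varpi)\big)\nm{\zeta_t}^2\le\var Y-c\kappa_1^{2k}.
\]

Thus every admissible sequence of problems and data sets has a subsequence along which
\[
\max_{t\le t_2+\phi\sqrt{\log\phi}}\min\big\{\nm{b_t},\ \var Y-\Et_t\big\}
\]
stays bounded away from zero. A diagonal argument then gives one positive lower bound $2\kappa_0$ for its limit inferior, valid for all such sequences. Since $t_2\sim T_*$, this and part (1) prove (2). \qed

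\subsection{Proof of Corollary \ref{cor}}
Here $K=\var\sigma(Z)\,I+(\E\sigma(Z))^2\mathbf 1\mathbf 1^\top$ and $J=\E Y^2\,\E\sigma'(Z)^2\,I$. So $\mathcal V=\mathbf 1^\perp$ and $\lambda=\E Y^2\,\E\sigma'(Z)^2/\var\sigma(Z)$. By assumption, $\mathsf a$ is not orthogonal to $\mathcal V$.

Put $d=\E[ZY^2]\,\E[\sigma'\sigma''(Z)]$ and $p=c_k\E\sigma^{(k)}(Z)/(k-1)!$. The plateau equation decouples, and $x_j=\operatorname{sgn}(d)\beta_j$ satisfies
\[
x_j'=e_j^2|d|\,\tau+p\operatorname{sgn}(d)^k\,e_j\,x_j^{k-1}.
\]
A unit vector $e\perp\mathbf 1$ has entries of both signs. So the last coefficient is positive for some $j$, and that coordinate blows up. Theorem \ref{thm:centered} now gives \eqref{intro:law}.

For softplus, $\sigma,\sigma',\sigma''$ are positive. The function $\sigma''$ is the logistic density, whose Fourier transform $\pi s/\sinh(\pi s)$ is positive. For even $k$, it follows that
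\[
\E\sigma^{(k)}(Z)=\frac{(-1)^{k/2-1}}{2\pi}\int_\R s^{k-2}\,\frac{\pi s}{\sinh\pi s}\,e^{-s^2/2}\,\mathrm ds\ne0 .
\]
Finally, $\E[Z(\He_4+\He_5)^2]=240\ne0$. \qed

\appendix
\section{Common notation}\label{sec:notation}
We write $[m]=\{1,\dots,m\}$, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. Unlabelled norms and inner products are Euclidean or Frobenius, and $s_{\min}$ is the smallest singular value. The matrix $X$ has rows $X_i$, and $X_I$ is its restriction to the rows in $I$. Constants may depend on the quantities held fixed, but never on $m$, $n$ or $t$.

\end{document}
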